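\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\widetilde\varphi}
\newcommand{\ts}{\widetilde\psi}
\newcommand{\tF}{\widetilde F}
\newcommand{\tT}{\widetilde T}
\newcommand{\hF}{\widehat F}
\newcommand{\ol}{\overline\lambda_h}
\newcommand{\eps}{\varepsilon}

\title{Normal and stable limits for kernel estimators of the hazard rate under double truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifetimes collected by interval sampling are doubly truncated, and kernel estimators of their hazard rate weight each observation by the inverse of an estimated sampling probability. The central limit theorem of Moreira, de U\~na-\'Alvarez, Santos and Barros concerns an artificial estimator, which uses the true sampling probability $G$ and the true lifetime distribution $F$. In this work we study the nonparametric and semiparametric estimators that are actually computed, allowing $G$ to vanish at any speed at the ends of the support. For a class of designs which includes all identifiable interval sampling models with bounded lifetime, we prove that these estimators have the same normal limit as the artificial one at a point $x$ if and only if $h\int_x^\infty(G+\sqrt{h/n})^{-1}dF\to0$, where $h$ is the bandwidth. Beyond this threshold we obtain slower rates and stable limits, and we show that the loss is unavoidable even if the truncation distribution is known. For the nonparametric estimator and polynomial bandwidths, the same criterion is established under interval sampling with exponential-type tails.
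\end{abstract}

\section{Introduction}

Registries assembled during an epidemic contain few long incubation times. A case is recorded only when its diagnosis falls within the study period, so a long incubation time requires an infection in the early days of the outbreak, when infections were rare. The transfusion-related AIDS data \cite{KL89} are a classical example: their estimated sampling probability decreases as the incubation time grows \cite{MUSB21}. This matters for the hazard rate, because the hazard at a time $x$ depends on the probability of all the lifetimes longer than $x$, including those which are hardly ever sampled.

Such interval sampling is a special case of double truncation. The nonparametric maximum likelihood estimator (NPMLE) of the lifetime distribution $F$ was introduced by Efron and Petrosian \cite{EP99} and studied further in \cite{Shen10}. It has no closed form and may fail to exist \cite{XH19}. Its weak convergence at rate $\sqrt n$ was proved in \cite{UVK21}. The conditions for that result, as restated in \cite[Section 2.2]{U23}, make the lifetime bounded and the sampling probability $G$ bounded away from zero. A semiparametric alternative was proposed in \cite{MU10}.

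Kernel smoothers based on these two estimators were introduced in \cite{MU12} for the density (see \cite{BU26} for a recent account), and by Moreira, de U\~na-\'Alvarez, Santos and Barros \cite{MUSB21} for the hazard rate. Theorem 1 of \cite{MUSB21} gives strong consistency and asymptotic normality for an artificial estimator built from the true $F$ and $G$. The passage to the actual estimators rests on the argument that $F$ and $G$ are estimated at rate $\sqrt n$. When $G$ can be small this argument is not available. Indeed, for one-sided truncation, where the NPMLE is explicit, Woodroofe \cite{W85} showed that a Gaussian limit at rate $\sqrt n$ holds when $\int dF/G<\infty$ and may fail otherwise; see also \cite{SW08}. Slow rates and stable limits are also known for inverse probability weighted means \cite{KT10,MW20}.

In this paper we determine exactly when the normal limit of \cite{MUSB21} holds for the actual estimators. We assume neither a lower bound on $G$ nor finiteness of $\int dF/G$. The normal limit turns out to survive well into the range where this integral is infinite, and to break down at an explicit threshold. To our knowledge neither this threshold nor the limits beyond it were known under double truncation. The proofs treat the likelihood equations as a matrix scaling problem. The idea of checking that population weights nearly balance a random matrix, and then using a stability bound, appears in \cite{Landa20} for positive matrices. Our stability bound uses level sets around a median, a device employed for the Bradley--Terry model in \cite{YM26}.

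The paper has the following structure. Section 2 fixes the notation and recalls the estimators. The results are stated in Section 3 and applied to specific models in Section 4. Section 5 gives the conclusions, and the proofs are collected in the Appendix.

\section{Notation and estimators}

The lifetime $X^*$ has a continuous distribution function $F$, with $S=1-F$ and support limits $a_F<b_F$. We also write $F(A)$ for the mass of a set $A$. The window $W^*=[U^*,V^*]$, whose limits may be infinite, has law $T$ and is independent of $X^*$. Put $G(t)=P(t\in W^*)$ and $\alpha=\int G\,dF>0$. The data $(X_i,W_i)$, $1\le i\le n$, are independent copies of a pair $(X,W)$, $W=[U,V]$, with law
\[
\alpha^{-1}\one(t\in w)\,F(dt)\,T(dw).
\]
Interval sampling means that $V^*=U^*+\tau$ for a constant $\tau>0$. The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio stays between two such constants.

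\subsection{The hazard function estimator}

For a kernel $K$ and a bandwidth $h=h_n$, let $K_h(t)=K(t/h)/h$. The nonparametric estimator of the hazard rate $\lambda=F'/S$ is
\[
\lambda_h(x)=\int K_h(x-t)\frac{F_n(dt)}{1-F_n(t^-)}.
\]
Here the NPMLE $F_n$ puts on the $X_i$ the positive masses $\varphi_i$ which maximize $\prod_j\varphi_j/\Phi_j$, where $\Phi_j=\sum_iJ_{ij}\varphi_i$ and $J_{ij}=\one(X_i\in W_j)$. The likelihood equations are
\begin{equation}\label{score}
\sum_jJ_{ij}\,\varphi_i/\Phi_j=1\qquad\text{for all }i.
\end{equation}

\subsection{Existence of the NPMLE}

Draw an edge from $j$ to $i$ whenever $X_i\in W_j$. The following criterion builds on \cite{V85}.

\begin{prop}[Xiao and Hudgens \cite{XH19}]
The NPMLE exists and is unique exactly when this directed graph is strongly connected.
\end{prop}

When the graph is not strongly connected, we compute $F_n$ from its largest strongly connected component, as in the data analysis of \cite{MUSB21}.

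\subsection{The semiparametric and the artificial estimators}

Given a parametric model $G_\theta$ with $G=G_{\theta_0}$ and an estimator $\widehat\theta$, the semiparametric estimator $\lambda_{\widehat\theta,h}$ is defined like $\lambda_h$, with masses proportional to $1/G_{\widehat\theta}(X_i)$. The artificial estimator of \cite{MUSB21} is
\[
\ol(x)=\frac\alpha n\sum_{i=1}^n\frac{K_h(x-X_i)}{G(X_i)S(X_i)}.
\]
Its mean is the convolution $(K_h*\lambda)(x)$. Its asymptotic variance is $\sigma^2/(nh)$, where
\[
\sigma^2=\frac{\alpha\lambda(x)}{G(x)S(x)}\int K(t)^2dt.
\]

\section{Hazard rate estimators: limit properties}

Fix $x\in(a_F,b_F)$. We use the following assumptions, the last one only for the semiparametric estimator.

\begin{itemize}
\item[(A1)] $P(F(U)<s<F(V))>0$ for every $0<s<1$.
\item[(A2)] Either $P(V\ge b_F)>0$, or $P(U\le u_0)=1$ for some $u_0<b_F$. Likewise, either $P(U\le a_F)>0$, or $P(V\ge v_0)=1$ for some $v_0>a_F$.
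\item[(A3)] There is $\delta>0$, with $[x-\delta,x+\delta]\subset(a_F,b_F)$, such that almost surely $F(W)\ge\delta$ whenever $W$ meets $[x-\delta,x+\delta]$.
\item[(A4)] $F$ is absolutely continuous near $x$, $x$ is a Lebesgue point of $\lambda$, $\lambda(x)>0$, and $G$ is continuous at $x$. The kernel is bounded, has compact support and integrates to one. Moreover $h\to0$ and $nh\to\infty$.
\item[(A5)] $\widehat\theta-\theta_0=O_P(n^{-1/2})$, and $|G_\theta(t)-G(t)|\le C\|\theta-\theta_0\|G(t)^{1/2}$ for $\theta$ near $\theta_0$ and $x-\delta\le t<b_F$.
\end{itemize}

Assumption (A1) is necessary for identifiability: if it fails at $s$, the masses on the two sides of the $s$-quantile can be rescaled, and $T$ adjusted, without changing the law of the data. It implies that $G$ is bounded away from zero on compact subsets of $(a_F,b_F)$. Given (A4), both (A2) and (A3) hold automatically when the lifetime is bounded and $V^*-U^*\ge\tau>0$, and also under one-sided truncation. None of (A1)--(A4) restricts the speed at which $G$ may vanish at $a_F$ or $b_F$.

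The error made by estimating $F$ and $G$ will be described by
\[
Z_n=\frac{\alpha}{nS(x)}\sum_{i=1}^n\frac{\one(X_i>x)}{G(X_i)}-1 .
\]
Its order is the unique positive solution $\rho_n$ of
\begin{equation}\label{rho}
\int_x^\infty\frac{dF}{\rho_n+n\rho_n^2G}=1.
\end{equation}
Dominated convergence gives $\rho_n\to0$, and then $G\le1$ gives $\rho_n\ge cn^{-1/2}$. Multiplying \eqref{rho} by $n\rho_n^2$ shows that $n\rho_n^2\to\int_x^\infty dF/G$, which may be infinite.

\begin{thm}\label{T1}
Assume (A1)--(A4).

(i) With probability 1, the NPMLE of the full sample exists and is unique for all large $n$. If $\sum_n\exp(-\eta nh)<\infty$ for all $\eta>0$, then $\lambda_h(x)\to\lambda(x)$ with probability 1.

(ii) We have $Z_n=O_P(\rho_n)$ and
\[
\lambda_h(x)=\ol(x)-\lambda(x)Z_n+O_P(n^{-1/2})+o_P(\rho_n).
\]

(iii) The following statements are equivalent:
\begin{itemize}
\item[(a)] $\displaystyle h\int_x^\infty\frac{dF}{G+\sqrt{h/n}}\to0$;
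\item[(b)] $(nh)^{1/2}\{\lambda_h(x)-\ol(x)\}\to0$ in probability;
\item[(c)] $(nh)^{1/2}\{\lambda_h(x)-(K_h*\lambda)(x)\}\to N(0,\sigma^2)$ in distribution.
\end{itemize}
If (A5) also holds, (ii) and (iii) are valid for $\lambda_{\widehat\theta,h}$.
\end{thm}

\noindent\textit{Proof.} See the Appendix.
\medskip

If $K$ is even, $\lambda''$ is bounded near $x$ and $h=o(n^{-1/5})$, the centring in (c) can be replaced by $\lambda(x)$. Thus (a) is necessary and sufficient for the conclusion of Theorem 1(ii) in \cite{MUSB21} to hold for the actual estimators. The size of $G$ to the left of $x$ plays no role.

For polynomial bandwidths the criterion is simpler. Let $H(\eps)=F\{t>x:G(t)\le\eps\}$. If $h\asymp n^{-\gamma}$ with $0<\gamma<1$, then (a) is equivalent to
\begin{equation}\label{poly}
H(\eps)=o\big(\eps^{(1-\gamma)/(1+\gamma)}\big)\qquad\text{as }\eps\downarrow0.
\end{equation}
This follows by taking $\eps=\sqrt{h/n}$, so that $h\asymp\eps^{2\gamma/(1+\gamma)}$, in
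\begin{equation}\label{Hint}
\frac{H(\eps)}{2\eps}\le\int_x^\infty\frac{dF}{G+\eps}=\int_0^\infty\frac{H(y)}{(y+\eps)^2}\,dy.
\end{equation}
For the usual bandwidth order $n^{-1/5}$ the critical exponent is $2/3$. The next result gives the limit on each side of it. For $0<\beta<1$, let $\Sigma_\beta$ be the centred stable variable of index $1+\beta$ with $E\exp(-s\Sigma_\beta)=\exp(s^{1+\beta})$, $s\ge0$.

\begin{thm}\label{T2}
Assume (A1)--(A4). Suppose that $\lambda$ is twice continuously differentiable near $x$, $\int tK(t)dt=0$, $n^{1/5}h\to h_0\in(0,\infty)$, and $H(\eps)\sim c_0\eps^\beta$ with $c_0,\beta>0$. Let $\mathcal N$ be normal with mean $\frac12h_0^2\lambda''(x)\int t^2K(t)dt$ and variance $\sigma^2/h_0$. For $\beta<1$ take $\Sigma_\beta$ independent of $\mathcal N$ and put
\[
\varsigma=\frac{\lambda(x)}{S(x)}\left\{\frac{c_0\,\alpha^\beta\,\Gamma(1-\beta)}{1+\beta}\right\}^{1/(1+\beta)}.
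\]
Then, in distribution,
\begin{align*}
n^{2/5}\{\lambda_h(x)-\lambda(x)\}&\to\mathcal N&&\text{if }\beta>2/3,\\
n^{2/5}\{\lambda_h(x)-\lambda(x)\}&\to\mathcal N-\varsigma\Sigma_\beta&&\text{if }\beta=2/3,\\
n^{\beta/(1+\beta)}\{\lambda_h(x)-\lambda(x)\}&\to-\varsigma\Sigma_\beta&&\text{if }\beta<2/3.
\end{align*}
Under (A5) the same limits hold for $\lambda_{\widehat\theta,h}$.
\end{thm}

\noindent\textit{Proof.} See the Appendix.
\medskip

When $\beta<2/3$, any interval of length $O_P(n^{-2/5})$ around the estimator therefore has coverage tending to zero. The error of order $\rho_n$ cannot be removed by using another estimator.

\begin{thm}\label{T3}
Assume (A1)--(A4) and $\int_x^\infty dF/G=\infty$. There are distributions $F^{(n)}$, with $dF^{(n)}/dF$ in $[1/2,2]$ and constant on $(-\infty,x+\delta]$, with the following property. No estimator, even one that uses $T$, is within $o_P(\rho_n)$ of the true hazard at $x$ under both $(F,T)$ and $(F^{(n)},T)$. The same holds with the artificial estimator of each model in place of its hazard. In particular, if (a) fails, no estimator has property (b) under both models.
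\end{thm}

\noindent\textit{Proof.} See the Appendix.
\medskip

Assumption (A2) excludes interval sampling of an unbounded lifetime. In that design no window connects the far tail with the centre of the distribution, and errors accumulate from one window to the next. We treat the case of exponential-type tails.

\begin{itemize}
\item[(A2$'$)] $V^*=U^*+\tau$, $P(U\le a_F)>0$ and $b_F=\infty$. On some half-line $[t_*,\infty)$, $F$ is absolutely continuous with $\lambda\asymp1$, and $U^*$ has a positive nonincreasing density $g$ with $g(t+\tau)\asymp g(t)$.
\end{itemize}

\begin{thm}\label{T4}
Assume (A1), (A2$'$), (A4) and $h\asymp n^{-\gamma}$ with $0<\gamma<1$. Then statements (a), (b) and (c) for $\lambda_h$ are again equivalent. They hold if and only if $S(t)^{1+\gamma}=o(G(t)^{1-\gamma})$ as $t\to\infty$.
\end{thm}

\noindent\textit{Proof.} See the Appendix.

\section{Illustrative models}

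In Models 3.1--3.3 of \cite{MUSB21}, $G(t)$ is proportional to $t-a_F$ near $a_F$, and the lifetime density to $(t-a_F)^{-1/4}$. Hence $\int dF/G=\infty$, and the $\sqrt n$ theory of the NPMLE does not apply. However, $G$ is bounded away from zero on $[x,b_F]$. Theorem \ref{T1} therefore gives (b) and (c) for $\lambda_h$ at every interior point, for every bandwidth allowed by (A4).

Next let $X^*$ be uniform on $(0,1)$, $V^*\sim Beta(1,\theta)$ and $U^*=V^*-\tau$. Then $G(t)=(1-t)^\theta$ near $1$, so $\beta=1/\theta$. At bandwidth order $n^{-1/5}$ the normal limit holds exactly when $\theta<3/2$, whereas $\int dF/G<\infty$ requires $\theta<1$. For $\theta=2$, which corresponds to a linearly growing incidence, the error has order $n^{-1/3}$ and its limit is stable with index $3/2$.

Finally let $X^*$ and $V^*$ be exponential with rates $\mu$ and $r$, and $U^*=V^*-\tau$. This describes an epidemic with growth rate $r$. The function $G(t)=(1-e^{-r\tau})e^{-rt}$ is smooth and positive on the whole support. By Theorem \ref{T4}, the normal limit holds if and only if $(1-\gamma)r<(1+\gamma)\mu$. With $r=2\mu$, $h=n^{-1/4}$ and an even kernel, all the hypotheses of Theorem 1 in \cite{MUSB21} are met, but its normal limit does not carry over to $\lambda_h$.

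\section{Conclusions}

We have given a necessary and sufficient condition for the kernel hazard estimators to behave as if $F$ and $G$ were known. The condition measures the probability of the long lifetimes that are rarely sampled. When it fails, a correct parametric model for the truncation does not restore the normal limit.

Some questions remain open. Under (A2$'$) we have not described the limit behaviour beyond the threshold. Interval sampling of an unbounded lifetime whose hazard tends to zero or to infinity is not covered.

\section*{Appendix}

\subsection*{Comparison of estimated and true weights}

Windows with $F(w)=0$ are never observed. We delete them from $T$, which changes $G$ only on an $F$-null set. Note that
\begin{equation}\label{mom}
E[1/G(X)]\le1/\alpha,\qquad E[1/F(W)]\le1/\alpha.
\end{equation}
In particular $\min_{i\le n}nG(X_i)\to\infty$ almost surely. Define
\[
\tp_i=\frac{\alpha}{nG(X_i)},\quad \ts_j=\frac{\alpha}{nF(W_j)},\quad
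\tF=\sum_i\tp_i\delta_{X_i},\quad \tT=\sum_j\ts_j\delta_{W_j}.
\]
The measures $\tF$ and $\tT$ are unbiased for $F$ and $T$. We use two standard facts on weighted empirical measures indexed by intervals, or by the sets $\{w:t\in w\}$ \cite[Theorems 2.4.3 and 2.14.1]{VW96}. The uniform error tends to zero almost surely if the weight is integrable. Its expectation is at most $Cn^{-1/2}$ times the $L_2$ norm of the weight.

Let $\hF=\sum_i\varphi_i\delta_{X_i}$, so that $\lambda_h(x)=\sum_iK_h(x-X_i)\varphi_i/\hF[X_i,\infty)$. This expression and \eqref{score} do not change when all the $\varphi_i$ are multiplied by a common factor, which will be chosen later. Put
\[
a_i=\varphi_i/\tp_i,\qquad b_j=\hF(W_j)/F(W_j).
\]
Suppose for now that the graph is strongly connected. Then \eqref{score} reads
\begin{equation}\label{harm}
\frac1{a_i}=\frac1{G(X_i)}\sum_j\frac{J_{ij}\ts_j}{b_j},
\end{equation}
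and all row and column sums of the matrix
\[
q_{ij}=\frac\alpha n\,\frac{J_{ij}\varphi_i}{\Phi_j}=J_{ij}\tp_i\ts_j\frac{a_i}{b_j}
\]
equal $\alpha/n$. We compare it with $p_{ij}=J_{ij}\tp_i\ts_j$ for $i\ne j$ and $p_{ii}=\min(\tp_i\ts_i,\alpha/n)$. With dots denoting summation, let
\[
\Delta_n=\sum_i\big(|p_{i\cdot}-\alpha/n|+|p_{\cdot i}-\alpha/n|\big).
\]

\begin{lem}\label{L1}
Under (A1), $E\Delta_n\le Cn^{-1/2}$ and $\Delta_n\to0$ almost surely.
\end{lem}

\begin{proof}
Let $\kappa_{ij}=\alpha J_{ij}/\{G(X_i)F(W_j)\}$. The row part of $\Delta_n/\alpha$ is at most
\begin{equation}\label{rows}
\frac1n\sum_i\Big|\frac1{n-1}\sum_{j\ne i}(\kappa_{ij}-1)\Big|+\frac1n\sum_i\min(1,\kappa_{ii}/n)+\frac1n,
\end{equation}
and the column part has the same bound with $\kappa_{ji}$ in place of $\kappa_{ij}$. We have $E(\kappa_{12}|X_1)=E(\kappa_{12}|W_2)=1$. By Jensen's inequality and Fubini's theorem,
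\begin{align*}
E\sqrt{E(\kappa_{12}^2|X_1)}&=\alpha^{-1/2}\int\Big(\int\frac{\one(t\in w)}{F(w)}T(dw)\Big)^{1/2}F(dt)\le\alpha^{-1/2},\\
E\sqrt{E(\kappa_{12}^2|W_2)}&=\alpha^{-1/2}\int\Big(\int_w\frac{dF}{G}\Big)^{1/2}T(dw)\le\alpha^{-1/2}.
\end{align*}
Also $E\sqrt{\kappa_{11}}\le\alpha^{-1/2}$, by \eqref{mom} and the Cauchy--Schwarz inequality. Since $\min(1,z)\le\sqrt z$, the bound on $E\Delta_n$ follows.

The second term of \eqref{rows} tends to zero almost surely, by the strong law for $\min(1,\kappa_{ii}/m)$ with $m$ fixed and large. By the triangle inequality, the first term for $n+1$ observations is at most the average of its $n+1$ leave-one-out versions. It is therefore a nonnegative reverse submartingale for the symmetric $\sigma$-fields. Its mean tends to zero, so it tends to zero almost surely. The columns are treated in the same way.
\end{proof}

For index sets $\mathcal A$ and $\mathcal B$, subtract the column sums of $q-p$ over $\mathcal B$ from its row sums over $\mathcal A$. This gives
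\begin{equation}\label{cut}
\Big|\sum_{i\in\mathcal A,\,j\notin\mathcal B}(q_{ij}-p_{ij})+\sum_{i\notin\mathcal A,\,j\in\mathcal B}(p_{ij}-q_{ij})\Big|
\le\sum_{i\in\mathcal A}\Big|p_{i\cdot}-\frac\alpha n\Big|+\sum_{j\in\mathcal B}\Big|p_{\cdot j}-\frac\alpha n\Big|.
\end{equation}
We have $q_{ij}\ge p_{ij}$ if $a_i\ge b_j$, and $q_{ij}\le p_{ij}$ if $a_i\le b_j$; on the diagonal this uses $q_{ii}\le\alpha/n$. Hence all the terms on the left of \eqref{cut} are nonnegative when $\mathcal A=\{i:a_i>y\}$ and $\mathcal B=\{j:b_j>y\}$, and likewise with $\ge$ in place of $>$.

Call an interval $I$ a \emph{link} if $F(I)>0$ and $T\{w\supset I\}>0$. If $nF(I)T\{w\supset I\}\ge\alpha$, then $p_{ij}=\tp_i\ts_j$ whenever $X_i\in I\subset W_j$, including $i=j$. Adding the two level set inequalities then gives, with $\Delta=\Delta_n$,
\begin{equation}\label{level}
\sum_{i,j:\,X_i\in I\subset W_j}\tp_i\ts_j\Big|\frac{a_i}{b_j}-1\Big|\,
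\one\{\min(a_i,b_j)\le y\le\max(a_i,b_j)\}\le2\Delta\quad\text{for all }y>0.
\end{equation}
A \emph{chain} is a sequence of links $I_1,\dots,I_m$, $m\ge2$, with repetitions allowed, such that $F(I_l\cap I_{l+1})>0$.

\begin{lem}\label{L2}
Let any positive numbers $a_i,b_j$ satisfy \eqref{level} on each link of a chain with union $D$. Suppose that $\tF(I_l\cap I_{l+1})\ge f_0>0$ and $\tT\{w\supset I_l\}\ge g_0>0$ for all $l$, and that $\eps=\Delta/(f_0g_0)\le1/8$. Let $\mu_l$ be a median of $\{b_j:W_j\supset I_l\}$ for the weights $\ts_j$. Then
\[
\sum_{X_i\in D}\tp_i|a_i/\mu_1-1|\le C_m\,\eps\,\tF(D),
\]
where $C_m$ depends only on $m$.
\end{lem}

\begin{proof}
Take $I=I_l$ and $y=\mu_l$ in \eqref{level}. For each $i$, the windows $W_j\supset I_l$ for which $\mu_l$ lies between $a_i$ and $b_j$ have weight at least $g_0/2$. For these, $|a_i/b_j-1|\ge|a_i/\mu_l-1|$. Therefore
\[
\sum_{X_i\in I_l}\tp_i|a_i/\mu_l-1|\le4\Delta/g_0=4\eps f_0.
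\]
The weighted mean of the $a_i$ over $I_l\cap I_{l+1}$ is thus within relative error $4\eps$ of both $\mu_l$ and $\mu_{l+1}$. Hence $|\mu_l/\mu_1-1|\le C_m\eps$ for all $l$, and summing over the links finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}

We first fix a chain. By (A1), for each $0<s<1$ the set $\{t:|F(t)-s|<\eps\}$ is a link for small $\eps$. By compactness, every compact subinterval of $(a_F,b_F)$ is covered by a chain. If $P(V\ge b_F)>0$, some interval $(t,b_F)$ is a link, and the chain can be extended up to $b_F$. Otherwise we may assume $u_0>a_F$ in (A2), and we choose $u_1<b_F$ with $F[u_0,u_1]>0$. This interval is a link, and it lies in every window that reaches beyond $u_1$. The lower end is symmetric.

Let $d$ be the minimum of $\delta$ and the masses of these (at most two) special links. Including them in a sufficiently long chain, we obtain a chain whose union $D$ has the following properties:
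\begin{itemize}
\item $D\supset[x-\delta,x+\delta]$ and $F(D^c)\le d/8$;
\item almost surely, each window that meets $(a_F,b_F)\setminus D$ contains a link of the chain of mass at least $d$.
\end{itemize}

\begin{lem}\label{L3}
Almost surely, the graph is strongly connected for all large $n$.
\end{lem}

\begin{proof}
Call observation $i$ \emph{central} for $I_l$ if $X_i\in I_l\subset W_i$. Two central observations for the same link are joined in both directions. So are central observations for $I_l$ and $I_{l+1}$ whose lifetimes lie in $I_l\cap I_{l+1}$, and such observations eventually exist. Thus all central observations eventually lie in one component.

An observation is central with lifetime in a given window $w$ with probability at least $cF(w\cap D)\ge cdF(w)$. It is central with a window containing a given $t\in(a_F,b_F)$ with probability at least $cG(t)$; for $t\notin D$ this follows from the second property of $D$. So the probability that observation $i$ lacks an edge to, or an edge from, an earlier central observation is at most
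\[
Ee^{-c(i-1)F(W)}+Ee^{-c(i-1)G(X)}.
\]
This is summable by \eqref{mom}. By the Borel--Cantelli lemma there are finitely many such $i$, and each of them almost surely acquires both edges later.
\end{proof}

We now scale the $\varphi_i$ so that $\mu_1=1$. By Lemmas \ref{L1}--\ref{L3} and the strong law, almost surely for large $n$,
\begin{equation}\label{core}
\sum_{X_i\in D}\tp_i|a_i-1|\le C\Delta_n.
\end{equation}

\begin{lem}\label{L4}
Almost surely, $\sum_i\tp_i|a_i-1|\to0$ and $\max_{|X_i-x|\le\delta}|a_i-1|\to0$. Moreover,
\begin{equation}\label{weights}
\max_{|X_i-x|\le\delta}|a_i-1|=O_P(n^{-1/2}),\qquad
\sum_{X_i\ge x-\delta}\tp_i|a_i-1|=O_P(n^{-1/2})+o_P(\rho_n).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the sampling probabilities.} Let $\eta_i=\tT\{w\ni X_i\}/G(X_i)-1$. By (A3), the maximum of $|\eta_i|$ over $|X_i-x|\le\delta$ is $O_P(n^{-1/2})$ and tends to zero almost surely.

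Given $X_i=t\notin D$, the variables $n J_{ij}\ts_j$, $j\ne i$, do not depend on $n$. They are independent and identically distributed in $[0,1/d]$ with mean $G(t)$, and their averages form a reverse martingale. By Doob's inequality and the Chernoff bound, the probability that for some $n\ge i\ge2$ their average differs from $G(t)$ by more than $\eps G(t)$ is at most $2\exp\{-c_\eps(i-1)G(t)\}$. After integration over $t$ this is summable in $i$, by \eqref{mom}. The strong law applies to each of the finitely many exceptional $i$. The term $j=i$ contributes at most $1/\{dnG(X_i)\}$ to $\eta_i$. Hence
\[
\max_{X_i\notin D}|\eta_i|\to0\quad\text{almost surely}.
\]
Put $\zeta_i=\{n/G(X_i)\}^{1/2}\,|\sum_{j\ne i}J_{ij}\ts_j-G(X_i)|$. For $X_i\notin D$ and large $n$ we also have
\begin{equation}\label{zeta}
|\eta_i|\le\frac{\zeta_i+1}{\sqrt{nG(X_i)}},\qquad E(\zeta_i^2|X_i)\le1+\frac1d.
\end{equation}

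\emph{Step 2: consistency.} Let $\mathcal E_n=\sum_i\tp_i|a_i-1|$. Uniformly over windows with $F(W_j)\ge d$, we have $|b_j-1|\le\mathcal E_n/d+o(1)$ almost surely. If $X_i\notin D$ or $|X_i-x|\le\delta$, then \eqref{harm} shows that $(1+\eta_i)a_i$ is a harmonic mean of such $b_j$. Thus $|a_i-1|\le2\mathcal E_n/d+o(1)$, uniformly over these $i$. With \eqref{core} this gives
\[
\mathcal E_n\le2\tF(D^c)\mathcal E_n/d+o(1).
\]
Since $F(D^c)\le d/8$, it follows that $\mathcal E_n\to0$. Consequently these $a_i$ and $b_j$ tend to one uniformly, almost surely.

\emph{Step 3: the window masses.} With sums restricted to $F(W_j)\ge d$, define
\[
B_n^2=\sum_j\ts_j(b_j-1)^2,\qquad A_n^2=\sum_j\ts_j\{\tF(W_j)-F(W_j)\}^2.
\]
Given $W_j$, the second moment of $\tF(W_j)-\tp_j-F(W_j)$ is at most $(\alpha/n)\int_{W_j}dF/G+n^{-2}$, and $E\int_WdF/G\le1/\alpha$. Also $\ts_j\le1/(dn)$ in these sums, and $\sum_j\tp_j^2\le\tF(\mathbb R)^2=O_P(1)$. Hence $A_n=O_P(n^{-1/2})$.

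By \eqref{harm}, Steps 1 and 2 and the Cauchy--Schwarz inequality, for large $n$,
\begin{equation}\label{point}
|a_i-1|\le2|\eta_i|+\frac{2B_n}{\sqrt{G(X_i)}}\qquad\text{if }X_i\notin D\text{ or }|X_i-x|\le\delta.
\end{equation}
On the other hand,
\[
F(W_j)(b_j-1)=\tF(W_j)-F(W_j)+\sum_iJ_{ij}\tp_i(a_i-1).
\]
Apply Minkowski's inequality in the norm that defines $B_n$. The norm of $(J_{ij})_j$ is at most $d^{-1/2}$ for every $i$, and eventually at most $2G(X_i)^{1/2}$ for $X_i\notin D$. Using \eqref{core} and \eqref{point}, we obtain
\[
dB_n\le A_n+C\Delta_n+4\sum_{X_i\notin D}\tp_i\sqrt{G(X_i)}\,|\eta_i|+4\tF(D^c)B_n.
\]
The sum is $O_P(n^{-1/2})$ by \eqref{zeta}, and the last term can be absorbed on the left. Therefore $B_n=O_P(n^{-1/2})$, and \eqref{point} gives the first part of \eqref{weights}.

\emph{Step 4: the upper tail.} By \eqref{core}, it remains to sum over the $X_i>x$ outside $D$. Let $e_n=1/(n\rho_n)$. Equation \eqref{rho} gives
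\[
H(e_n)\le2\rho_n,\qquad\int_{\{t>x,\,G>e_n\}}\frac{dF}G\le2n\rho_n^2.
\]
The points with $G(X_i)\le e_n$ have total $\tF$-mass $O_P(\rho_n)$, so they contribute $o_P(\rho_n)$ by Step 2. By \eqref{zeta} and \eqref{point}, the others contribute $O_P(v_n)$, where
\[
v_n=\int_{\{t>x,\,G>e_n\}}\frac{dF}{\sqrt{nG}}\le\frac1{\sqrt{ny}}+\rho_n\sqrt{2H(y)}\qquad\text{for every }y>0.
\]
Here we split the integral at $G=y$ and used the Cauchy--Schwarz inequality. Since $H(0+)=0$, we get $v_n=o(\rho_n)$ if $n\rho_n^2\to\infty$, and $v_n=O(n^{-1/2})$ otherwise.
\end{proof}

\begin{lem}\label{L5}
We have $Z_n=O_P(\rho_n)$. If $\int_x^\infty dF/G=\infty$, no subsequence of $Z_n/\rho_n$ tends to zero in probability.
\end{lem}

\begin{proof}
Write $Z_n=n^{-1}\sum_i(\omega_i-1)$, where $\omega=\alpha\one(X>x)/\{S(x)G(X)\}$ has mean one, and put $\chi=\omega/(n\rho_n)$. By \eqref{rho},
\[
nE\frac{\chi^2}{1+\chi}=\frac{\alpha}{S(x)^2}\int_x^\infty\frac{dF}{n\rho_n^2G+\alpha\rho_n/S(x)}\asymp1.
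\]
Hence $E|Z_n|/\rho_n\le\{nE(\chi^2;\chi\le1)\}^{1/2}+2nE(\chi;\chi>1)\le C$.

Let $\phi(z)=e^{-z}-1+z$, which is of the order of $z^2/(1+z)$ on $(0,\infty)$. For $s>0$ we have $0\le1-Ee^{-s\omega/(nr)}\le s/(nr)$. Expanding the logarithm gives, whenever $nr_n^2\to\infty$,
\begin{equation}\label{laplace}
\log Ee^{-sZ_n/r_n}=nE\phi\{s\omega/(nr_n)\}+o(1).
\end{equation}
If $\int_x^\infty dF/G=\infty$ we may take $r_n=\rho_n$, and then the right side is of order one. The case $s=2$ shows that $e^{-Z_n/\rho_n}$ is uniformly integrable. The case $s=1$ shows that its mean stays away from one. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $\ol(x)=n^{-1}\sum_iY_i$. By (A4),
\[
|Y_1|\le C/h,\qquad E|Y_1|=O(1),\qquad EY_1\to\lambda(x),\qquad hEY_1^2\to\sigma^2.
\]
As in \cite{MUSB21}, the central limit theorem gives
\[
\xi_n:=(nh)^{1/2}\{\ol(x)-EY_1\}\to N(0,\sigma^2).
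\]
Under the summability condition in (i), Bernstein's inequality shows that, almost surely, $\ol(x)\to\lambda(x)$ and $n^{-1}\sum_i|Y_i|$ is bounded. Now
\begin{equation}\label{ratio}
\lambda_h(x)=\frac1n\sum_iY_i\,\frac{a_iS(X_i)}{\hF[X_i,\infty)}.
\end{equation}
By Lemma \ref{L4}, the fractions tend to one almost surely, uniformly over $|X_i-x|\le\delta$. Together with Lemma \ref{L3} this proves (i).

By \eqref{weights}, uniformly over $|t-x|\le\delta$,
\[
\hF[t,\infty)=S(t)+S(x)Z_n+O_P(n^{-1/2})+o_P(\rho_n).
\]
Since $Z_n=O_P(\rho_n)$ and $h\to0$, the fractions in \eqref{ratio} equal $1-Z_n+O_P(n^{-1/2})+o_P(\rho_n)$, uniformly over the $i$ with $Y_i\neq0$. This proves (ii).

The expression in (a) is the integral in \eqref{rho} with $(nh)^{-1/2}$ in place of $\rho_n$. It therefore lies between $(nh)^{1/2}\rho_n$ and $nh\rho_n^2$, so (a) means $(nh)^{1/2}\rho_n\to0$. Thus (a) implies (b) by (ii), and (b) implies (c).

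Suppose that (c) holds and (a) fails. Then $\int_x^\infty dF/G=\infty$, and along a subsequence $(nh)^{1/2}\rho_n$ has a limit in $(0,\infty]$. If the limit is infinite, (ii) and (c) give $Z_n/\rho_n\to0$ in probability, contrary to Lemma \ref{L5}. If it is finite, then along the subsequence
\begin{equation}\label{sum}
\xi_n-\lambda(x)(nh)^{1/2}Z_n\to N(0,\sigma^2).
\end{equation}
The joint characteristic function of $(h/n)^{1/2}(Y_1,\omega_1)$ at $(s,t)$ differs from the product of its marginals by at most
\[
|st|\,\frac hn\,\{E(|Y_1|\omega_1)+E|Y_1|\,E\omega_1\}=O(h/n),
\]
because $\omega_1$ is bounded where $Y_1\ne0$. Hence the joint characteristic function of $\xi_n$ and $(nh)^{1/2}Z_n$ factorizes up to $O(h)$. By \eqref{sum}, the characteristic function of $(nh)^{1/2}Z_n$ tends to one, which again contradicts Lemma \ref{L5}. This proves (iii).

For the semiparametric estimator take $a_i=G(X_i)/G_{\widehat\theta}(X_i)$. By (A5), $|1/a_i-1|\le O_P(1)\{nG(X_i)\}^{-1/2}$ uniformly over $X_i\ge x-\delta$, and the right side is uniformly $o_P(1)$. Since $G$ is bounded below on $D$, this bound and Step 4 of Lemma \ref{L4} give \eqref{weights}. The proofs of (ii) and (iii) used nothing else about the $a_i$.
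\end{proof}

\subsection*{Proof of Theorem \ref{T2}}

\begin{proof}
A Taylor expansion of $K_h*\lambda$ gives $n^{2/5}\{\ol(x)-\lambda(x)\}\to\mathcal N$. The case $\beta>2/3$ now follows from \eqref{poly} and Theorem \ref{T1}(iii).

For $\beta\le2/3$, put $r_n=n^{-\beta/(1+\beta)}$ and $\eps_n=1/(nr_n)$, so that $r_n=\eps_n^\beta$. By \eqref{Hint}, the integral in \eqref{rho} with $r_n$ in place of $\rho_n$ is of order one. Hence $\rho_n\asymp r_n$. With $A=s\alpha/S(x)$ and $H_n(z)=H(\eps_nz)/\eps_n^\beta$,
\[
nE\phi\{s\omega/(nr_n)\}=\frac1\alpha\int_0^\infty z\phi(A/z)\,H_n(dz).
\]
The function $z\phi(A/z)$ is decreasing and at most $\min(A,A^2/z)$. Also $H_n(z)\le Cz^\beta$ and $H_n(z)\to c_0z^\beta$. Integration by parts and dominated convergence give the limit
\[
\frac{c_0\beta}\alpha\int_0^\infty z^\beta\phi(A/z)\,dz=\frac{c_0\Gamma(1-\beta)}{\alpha(1+\beta)}A^{1+\beta}
=\Big\{\frac{s\varsigma}{\lambda(x)}\Big\}^{1+\beta}.
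\]
The sequence $Z_n/r_n$ is tight, and by \eqref{laplace} the variables $e^{-sZ_n/r_n}$ are uniformly integrable for each $s>0$. Every weak limit of $\lambda(x)Z_n/r_n$ thus has the Laplace transform of $\varsigma\Sigma_\beta$ on $s\ge0$, which determines the law. Theorem \ref{T1}(ii) gives the two remaining cases. For $\beta=2/3$, independence follows from the factorization proved after \eqref{sum}.
\end{proof}

\subsection*{Proof of Theorem \ref{T3}}

\begin{proof}
We use Le Cam's two-point argument. Put
\[
u_n(t)=\frac{\one(t>x+\delta)}{1+n\rho_nG(t)},\qquad z_n=\int u_n\,dF,\qquad dF^{(n)}=\frac{1+u_n}{1+z_n}\,dF.
\]
Then $z_n/\rho_n$ is the part of the integral \eqref{rho} over $t>x+\delta$. Since $G\le1$ everywhere and $G\ge c$ on $[x,x+\delta]$, we have $c\rho_n\le z_n\le\rho_n$.

The likelihood ratio of one observation is $\{1+u_n(X)\}/\{1+Eu_n(X)\}$. Because $Gu_n\le1/(n\rho_n)$, its second moment is at most
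\[
1+\alpha^{-1}\int Gu_n^2\,dF\le1+1/(\alpha n).
\]
The likelihood ratio of the sample thus has second moment at most $e^{1/\alpha}$. Hence any sequence that is $o_P(\rho_n)$ under $F$ is also $o_P(\rho_n)$ under $F^{(n)}$.

It remains to see that the two targets differ by the exact order $\rho_n$. The hazard of $F^{(n)}$ at $x$ is $\lambda(x)S(x)/\{S(x)+z_n\}$. Its artificial estimator is obtained by multiplying each $Y_i$ by
\[
\{1+Eu_n(X)\}\,\frac{S(X_i)}{S(X_i)+z_n},
\]
where $Eu_n(X)\le1/(\alpha n\rho_n)=o(\rho_n)$. In both cases the change is $-z_n\{\lambda(x)/S(x)+o_P(1)\}$. Finally, if (a) fails then $(nh)^{-1/2}=O(\rho_n)$ along a subsequence, to which the same argument applies.
\end{proof}

\subsection*{Proof of Theorem \ref{T4}}

\begin{proof}
Assumption (A3) holds for some $\delta<\tau$. Fix $t_0>\max(t_*,x)+5\tau$ and put
\[
t_k=t_0+k\tau,\quad S_k=S(t_k),\quad G_k=G(t_k),\quad\pi_k=S_kG_k,\quad N_k=n\pi_k.
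\]
By (A2$'$), the ratios $S_{k+1}/S_k$ and $\pi_{k+1}/\pi_k$, $k\ge0$, stay in a compact subset of $(0,1)$. Any subinterval of $[t_{k-2},t_{k+3}]$ of length at least $\tau/4$ has $F$-mass of order $S_k$, and contains $U^*$ with probability of order $G_k$. Also $P(X>t_k)\asymp\pi_k$. Define
\[
k_n=\max\{k:N_k\ge1\},\quad s_n=\sum_{k=0}^{k_n}\frac{S_k}{\sqrt{N_k}},\quad
Q_n=\frac{1-F_n(t_0)}{F_n(t_0)},\quad Q=\frac{S(t_0)}{F(t_0)}.
\]
Then $s_n\to0$ and $s_n\ge c\max(n^{-1/2},S_{k_n})$. Steps 1--3 will show that
\begin{equation}\label{Q}
Q_n-Q=O_P(s_n).
\end{equation}
In these steps $M$ is a large constant and $\ell=\max\{k:N_k\ge M\}$, so $k_n-\ell$ is bounded. The exceptional events will have limiting upper probability tending to zero as $M\to\infty$.

\emph{Step 1: the largest component.} Fix a chain with bounded upper end covering $(a_F,t_2]$. Continue it with the links $(t_0+r\tau/4,\,t_0+(r+2)\tau/4]$, $r\ge0$. Every window inside $(t_0,\infty)$ contains one of these. Outside an event of probability at most $C\sum_{k\le\ell}e^{-cN_k}\le C/M$, each such link in $(t_0,t_{\ell+3}]$ has a central observation in each of its halves. The Borel--Cantelli argument of Lemma \ref{L3} applies to the observations with $X_i\le t_1$. So, outside a further event of vanishing probability, one component contains all observations with $X_i\le t_{\ell+2}$. The expected number of other observations is at most $CM$. Therefore the number $\nu_n$ of observations left out of the largest component is $O_P(1)$.

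From now on, indices in \eqref{harm}, \eqref{cut} and \eqref{level} run over this component. The entries removed from $p$ are bounded by the row and column sums of the omitted indices. Hence \eqref{level} holds with $\Delta=2\Delta_n+2\nu_n/n$. Apply Lemma \ref{L2} to the fixed chain, on which $G$ is bounded below. Then rescale by a factor $1+O_P(n^{-1/2})$ so that $\hF(-\infty,t_0]=F(t_0)$. We obtain
\begin{equation}\label{start}
\sum_{X_i\le t_2}\tp_i|a_i-1|+\max_{W_j\ni t_0}|b_j-1|+\max_{|X_i-x|\le\delta}|a_i-1|=O_P(n^{-1/2}).
\end{equation}
Indeed, the first term controls $b_j-1$ for all windows that contain $t_0$ or meet $[x-\delta,x+\delta]$, and \eqref{harm} then gives the last term. With this scaling, $\hF(t_0,\infty)-S(t_0)=F(t_0)(Q_n-Q)$.

\emph{Step 2: propagation along the tail.} Let $\Delta_{n,k}$ be the part of $\Delta_n$ coming from indices with $X_i>t_k$. If $X_i\in(t_l,t_{l+1}]$, then $\kappa_{ij}$ and $\kappa_{ji}$ are at most $C/\pi_l$. The bound \eqref{rows} therefore gives
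\[
E\Delta_{n,k}\le C\sum_{l\ge k}\pi_lN_l^{-1/2}\le C\pi_kN_k^{-1/2}.
\]
Define
\[
\eps_k=\frac{\Delta_{n,k}}{\pi_k}+\frac{\nu_n}{N_k}+\sup_I\frac{|\tF(I)-F(I)|}{S_k}+\max_I\frac{|(\tT-T)\{w\supset I\}|}{G_k},
\]
where the supremum is over intervals in $[t_k,t_{k+2}]$ and the maximum is over the seven links of length $\tau/2$ in $(t_k,t_{k+2}]$. Each term other than $\nu_n/N_k$ has mean at most $CN_k^{-1/2}$. Thus $\sum_{k\le\ell}S_k\eps_k=O_P(s_n)$. For large $M$ we may also assume that $\sum_{k\le\ell}\eps_k$ is below any prescribed constant.

For $0\le k<\ell$, let $b_k^+$ and $b_k^-$ be the largest and smallest $b_j$ among windows containing $t_k$. For $y\ge b_k^+$, use \eqref{cut} with
\[
\mathcal A=\{i:X_i>t_k,\ a_i>y\},\qquad\mathcal B=\{j:U_j>t_k,\ b_j>y\}.
\]
Consider a pair with $J_{ij}=1$. If $X_i\le t_k$, it does not appear on the left of \eqref{cut}. If $X_i>t_k$, then $j\in\mathcal B$ exactly when $b_j>y$, by the definition of $b_k^+$. So all terms on the left are again nonnegative, while the right side is at most $2\Delta_{n,k}+2\nu_n/n\le2\pi_k\eps_k$. The same holds with $a_i\ge y$ and $b_j\ge y$ when $y>b_k^+$.

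Replacing $a_i,b_j$ by $\max(a_i,b_k^+),\max(b_j,b_k^+)$ does not increase $|a_i/b_j-1|$, and leaves no value below $b_k^+$. These new numbers therefore satisfy \eqref{level} on the seven links, for all $y$, with $\Delta=2\pi_k\eps_k$. Every window containing the first link contains $t_k$, so their median $\mu_1$ is $b_k^+$. Lemma \ref{L2} gives
\[
\sum_{t_k<X_i\le t_{k+2}}\tp_i(a_i/b_k^+-1)_+\le C\eps_kS_k.
\]
Sublevel sets give the same bound for $(1-a_i/b_k^-)_+$. Hence every interval $I\subset[t_k,t_{k+2}]$ of length $\tau$ satisfies
\[
b_k^-(1-C\eps_k)\le\hF(I)/F(I)\le b_k^+(1+C\eps_k).
\]
Windows containing $t_{k+1}$ are such intervals, so this bound can be iterated from \eqref{start}. Uniformly in $k<\ell$,
\[
|(\hF-F)(t_k,t_{k+1}]|\le CS_k\Big\{\sum_{l\le k}\eps_l+O_P(n^{-1/2})\Big\}.
\]
Summing gives $(\hF-F)(t_0,t_\ell]=O_P(s_n)$. We also have $0<w_0:=\hF(t_{\ell-1},t_\ell]\le CS_\ell$.

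\emph{Step 3: the last observations.} The number $m$ of lifetimes beyond $t_{\ell-1}$ is $O_P(1)$. For some $y\in\{w_0,m^2w_0,\dots,m^{2m}w_0\}$, none of their masses lies in $(y,m^2y]$. Suppose that $\mathcal A=\{i:X_i>t_\ell,\ \varphi_i>m^2y\}$ is not empty. A window containing a point of $\mathcal A$ lies in $(t_{\ell-1},\infty)$, so $\mathcal A$ carries more than the fraction $m/(m+1)$ of its $\hF$-mass. By strong connectivity there are at least $|\mathcal A|+1$ such windows. Summing \eqref{score} over $\mathcal A$ gives
\[
|\mathcal A|>(|\mathcal A|+1)\,m/(m+1)\ge|\mathcal A|,
\]
a contradiction. Hence $\hF(t_\ell,\infty)\le m^{2m+1}w_0=O_P(s_n)$. Since $S_\ell=O(s_n)$, this proves \eqref{Q}. From \eqref{ratio} and \eqref{start} we now get
\begin{equation}\label{rep4}
\lambda_h(x)-\ol(x)=-\Big\{\frac{\lambda(x)F(t_0)}{S(x)}+o_P(1)\Big\}(Q_n-Q)+O_P(n^{-1/2}).
\end{equation}

\emph{Step 4: sufficiency.} Put $y_k=(S_k^{1+\gamma}/G_k^{1-\gamma})^{1/2}$. As $G$ is eventually nonincreasing, $H(G_k)\ge S_k$, and $H(\eps)\le S_k$ for small $\eps\in[G_{k+1},G_k)$. Thus \eqref{poly}, the tail condition of the theorem and $y_k\to0$ are equivalent. Moreover,
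\begin{equation}\label{toeplitz}
(nh)^{1/2}s_n\asymp\sum_{k\le k_n}y_kN_k^{-\gamma/2},\qquad\sum_{k\le k_n}N_k^{-\gamma/2}\le C.
\end{equation}
So $y_k\to0$ implies $(nh)^{1/2}s_n\to0$. By \eqref{Q} and \eqref{rep4}, (a) implies (b), which implies (c).

\emph{Step 5: a lower bound when (a) fails.} If $y_k\not\to0$, there are $c>0$ and infinitely many $k$ with $y_k\ge c\max_{l\le k}y_l$. We work along the sample sizes $n=\lceil1/\pi_k\rceil$ for these $k$. Eventually $k_n=k$, and \eqref{toeplitz} gives $s_n\asymp S_k$ and $(nh)^{1/2}S_k\ge c$.

For a fixed integer $L$, let $dF^\dagger$ be proportional to $\{1+\one(t>t_{k-L})\}dF$, and let $P^\dagger$ be the law of the sample under $(F^\dagger,T)$. As in the proof of Theorem \ref{T3}, the likelihood ratio has second moment at most $\exp\{nP(X>t_{k-L})\}\le C_L$. Since $1/2\le dF^\dagger/dF\le2$, the moment and probability bounds of Steps 1--3 hold under $P^\dagger$ with constants independent of $L$. The connectivity of the observations with $X_i\le t_1$ carries over by contiguity. Therefore there is $C_1$, independent of $L$, such that for large $n$
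\[
P^\dagger(|Q_n-Q^\dagger|\le C_1S_k)\ge1/2,\qquad\text{where }Q^\dagger=Q+S_{k-L}/F(t_0).
\]
Choose $L$ with $S_{k-L}\ge(C_1+1)S_k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{low}
P(Q_n-Q\ge S_k)\ge1/(4C_L).
\end{equation}

\emph{Step 6: failure of the normal limit.} If $(nh)^{1/2}S_k$ is unbounded, \eqref{rep4} and \eqref{low} show that the sequence in (c) is not tight. Otherwise $(nh)^{1/2}(Q_n-Q)$ is tight and does not tend to zero. It then suffices to show that it is asymptotically independent of $\xi_n$, since the characteristic function argument after \eqref{sum} excludes (c).

Form a second sample by keeping the observations with $V_i\ge t_0$ and redrawing each of the others independently from the law of $(X,W)$ given $V<t_0$. It has the same law as the first, and we mark its quantities with a prime. With probability tending to one, each largest component contains all observations with lifetime at most $t_1$. The two components then have the same indices, because shortest paths between this set and the remaining observations involve only kept observations.

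For $X_i>t_0$, equation \eqref{score} shows that $\varphi_i/\varphi_i'$ is an average, with positive weights, of the ratios $\Phi_j/\Phi_j'$ with $W_j\ni X_i$. If $U_j>t_0$, then $\Phi_j/\Phi_j'$ is in turn such an average of the $\varphi_l/\varphi_l'$ with $X_l\in W_j$. Suppose that the maximum of $\varphi_i/\varphi_i'$ over $X_i>t_0$ exceeded every $\Phi_j/\Phi_j'$ with $W_j\ni t_0$. Then every window containing a maximizing point would contain only maximizing points. No edge would enter the set of maximizers from outside, contrary to strong connectivity. The same reasoning applies to the minimum. By \eqref{start}, $\varphi_i/\varphi_i'=1+O_P(n^{-1/2})$ uniformly over $X_i>t_0$, and so $Q_n-Q_n'=O_P(n^{-1/2})$.

For large $n$, only observations with $V_i<t_0$ contribute to $\ol(x)$. Given the second sample, they are independent and identically distributed, and their number is $nP(V<t_0)+O_P(n^{1/2})$. The conditional law of $\xi_n$ therefore converges in probability to $N(0,\sigma^2)$. Hence $\xi_n$ is asymptotically independent of $(nh)^{1/2}(Q_n'-Q)=(nh)^{1/2}(Q_n-Q)+o_P(1)$, which completes the proof.
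\end{proof}

\end{document}
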